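# A Norm Gap in the Gradient Makes the Primal-Dual Active Set Strategy Cycle for Nondegenerate Kernels and Small Cost Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the undamped primal-dual active set strategy in $L^2$ for one pointwise bound and a Hessian $\beta I+C$, where $C$ is a positive semidefinite, weakly singular integral operator. Suppose that one partial derivative of $C^{1/2}$ maps $L^2$ locally into $L^q$ with $q>2$, and that the kernel satisfies a nondegeneracy condition near one point off the diagonal. We prove that, for every sufficiently small $\beta$, the method cycles for suitable data. With $C$ and $\beta$ fixed, its third iterate can even reproduce any self-map of a finite set, stably under perturbations. The statement is false for $q=2$. For the Dirichlet Laplacian and $C=(-\Delta)^{-\alpha}$, global convergence holds for all $\beta>0$ if and only if $\alpha\le1$. The result applies to distributed elliptic, Neumann boundary, and parabolic control.

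**Key words.** active set strategy, semismooth Newton method, cycling, norm gap, maximum principle

## 1. Introduction

Consider the problem

$$\text{(P)}\qquad \min\ \tfrac12(y,Ay)-(f,y)\quad\text{subject to } y\le\psi,\qquad A=\beta I+C,$$

in $L^2(X)$. Hintermüller, Ito, and Kunisch [HIK] identified the primal-dual active set strategy for (P) as a semismooth Newton method. They proved local superlinear convergence under the norm gap $C\in\mathcal L(L^2,L^q)$, $q>2$. In finite dimensions they proved convergence from every starting point for M-matrices and some related classes. For their control problems they also reported numerical convergence in nearly all tests, although the global theory requires $\beta$ to be large. We ask for which smoothing operators $C$ this restriction on $\beta$ can be removed.

The answer depends on a second norm gap, one derivative higher. If a derivative of $C^{1/2}$ maps into $L^q$ with $q>2$, then global convergence fails for small $\beta$, provided the kernel satisfies the regularity and nondegeneracy conditions below. Among such operators whose kernels on a domain are positive and $C^2$ off the diagonal, only those of rank one escape. The threshold is exact, since $C=(-\Delta)^{-1}$ has the mapping property with $q=2$ and gives global convergence for all $\beta$.

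Earlier global results in function space require $\beta$ to be large relative to $\|C\|$; see [BIK, KR] and [HV, Lemma 3.10]. Wachsmuth [W] gives numerical control examples in which the undamped method diverges, and analyzes a globalization. Papadopoulos and Hintermüller [PH] study mesh dependence, and observe no growth of iteration counts for control constraints. The closest rigorous negative results that we know in the literature are cycles for specially chosen matrices: P-matrices in [BG] and a positive definite $3\times3$ matrix in [CHR]. Our basic cycle has the switching pattern of the latter. Here, however, the operator is prescribed and only the data are chosen. We also borrow three classical ideas: balayage from potential theory [L], approximation of densities by finely mixed sets, and threshold units [MP].

Section 2 states the main theorem. Section 3 derives a strong failure of the maximum principle from the gradient gap, and section 4 converts it into cycles. Section 5 treats sharpness and control problems. Three auxiliary proofs are in Appendix A.

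We close the introduction with the hypotheses. Let $X$ be the closure of a bounded Lipschitz domain, or a compact smooth Riemannian manifold without boundary, with measure $|\cdot|$. A *box* is an open coordinate box whose closure lies in an interior chart. We assume throughout:

**(K1)** $C$ is positive semidefinite, with a symmetric kernel $K$ that is continuous off the diagonal of $X\times X$ and satisfies $\sup_x\|K(x,\cdot)\|_{L^r}<\infty$ for some $r\in(1,2)$.

Then $C$ maps $L^{r'}$ to $L^\infty$ and $L^1$ to $L^r$. By interpolation it maps $L^2$ to $L^{q_0}$ for some $q_0>2$, so the hypotheses (H1), (H2) of [HIK] hold. Cutting off $K$ near the diagonal shows that $C$ is compact on $L^2$, and compact from $L^\infty$ into the continuous functions.

The other two hypotheses concern boxes $U,Y$ with disjoint closures.

**(K2)** For some $q>2$, $\ \|\partial_1C\rho\|_{L^q(U)}^2\le c\,(\rho,C\rho)$ for all $\rho\in L^2$.

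**(K3)** $K$ is $C^2$ and has no zero on $\overline U\times\overline Y$, and $\nabla_\xi\,\partial_{x_1}\log|K(x,\xi)|\ne0$ on $U\times Y$.

Condition (K2) is the gradient gap. Condition (K3) says that $K$ is nowhere a product on $U\times Y$.

## 2. The primal-dual active set strategy as an iteration on sets

Put $u=\psi-y$ and $g=A\psi-f$. Given an inactive set $\mathcal I$, one step of the method solves
$$Ay+\lambda=f,\qquad \lambda=0\text{ on }\mathcal I,\qquad y=\psi\text{ off }\mathcal I.$$
With $w=g-Cu$, the step and the next inactive set are

$$w_{\mathcal I}+\beta^{-1}C\chi_{\mathcal I}w_{\mathcal I}=g,\qquad u_{\mathcal I}=\beta^{-1}\chi_{\mathcal I}w_{\mathcal I},\qquad \Phi(\mathcal I)=\{w_{\mathcal I}\ge0\}.\tag{2.1}$$

The parameter in the prediction rule of [HIK] affects only the first set, and every measurable set can occur as the first one. We call the method *globally convergent* if $y^k$ tends in $L^2$ to the solution for all data and all initializations.

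A *weight* is a function $0\le m\in L^\infty$. The operator $I+Cm$ is injective, hence invertible on $L^2$ and on $L^\infty$. Set

$$C_m=(I+Cm)^{-1}C=C^{1/2}(I+C^{1/2}mC^{1/2})^{-1}C^{1/2}.$$

As quadratic forms, $0\le C_m\le C$, and the two operators have the same null space. Also $(C_m)_{m'}=C_{m+m'}$ and $(I+Cm)^{-1}=I-C_mm$. For $\rho'=\rho-mC_m\rho$ we have

$$C_m\rho=C\rho',\qquad(\rho,C_m\rho)=(\rho',C\rho')+\int m\,(C_m\rho)^2.\tag{2.2}$$

Thus $C_m$ inherits (K2). Finally, subtracting two copies of (2.1) gives

$$w_{\mathcal J}-w_{\mathcal I}=-\beta^{-1}C_{\chi_{\mathcal J}/\beta}\big((\chi_{\mathcal J}-\chi_{\mathcal I})w_{\mathcal I}\big).\tag{2.3}$$

**Theorem 2.1.** *Assume* (K1)–(K3). *There is $\beta_0>0$, depending only on $C$, with the following property. For every $\beta\in(0,\beta_0]$, every $n\ge0$, and every map $T$ of $\{0,\dots,n\}$ into itself, there are $g\in L^\infty$ and distinct sets $\mathcal I_0,\dots,\mathcal I_n$ such that:*

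(i) *$\Phi^3(\mathcal I_s)=\mathcal I_{T(s)}$ for all $s$, and no run through one of these sets converges.*

(ii) *For small $\eta>0$, the neighborhoods $\mathcal U_s=\{\mathcal J:|\mathcal J\triangle\mathcal I_s|<\eta\}$ are disjoint. Let $\tilde C$ be self-adjoint and positive semidefinite, and let $\|\tilde C-C\|+\|\tilde g-g\|_{L^2}$ be sufficiently small, depending on $\eta$. Then the perturbed map satisfies $\tilde\Phi^3(\mathcal U_s)\subset\mathcal U_{T(s)}$, and no run through a $\mathcal U_s$ converges.*

(iii) *If moreover $K\ge0$, and $K>0$ off the diagonal of $\overline U\times\overline U$, then $\Phi^4(X)=\Phi^4(\emptyset)=\mathcal I_{T(0)}$. In the situation of* (ii), *$\tilde\Phi^4(X)$ and $\tilde\Phi^4(\emptyset)$ lie in $\mathcal U_{T(0)}$.*

Cyclic permutations $T$ give cycles of every period divisible by three for a single Hessian. The sets $X$ and $\emptyset$ correspond to starting from the unconstrained minimizer, as in [HIK, Example 2], and from $y=\psi$. The data depend on $\beta$ and $T$, and the proof gives no numerical value for $\beta_0$.

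For comparison we record the usual monotonicity argument, a counterpart of [HIK, Theorem 3.2].

**Proposition 2.2.** *If $C_m$ maps nonnegative functions to nonnegative functions for every weight $m$, then the method is globally convergent for all $\beta>0$.*

*Proof.* For $\mathcal J=\Phi(\mathcal I)$ we have $(\chi_{\mathcal J}-\chi_{\mathcal I})w_{\mathcal I}\ge0$. By (2.3) the iterates $w^k$ decrease. Their norms are at most $(1+\|C\|/\beta)\|g\|$, so they converge in $L^2$ to some $w$. Since $|\beta u^{k+1}-(w^k)^+|\le|w^{k+1}-w^k|$, we get $u^k\to u=w^+/\beta$ with $w=g-Cu$. This is the optimality system of (P). ∎

Call a finite family of sets *strict* if $\Phi$ maps it into itself and each corresponding $|w_{\mathcal I}|$ is essentially bounded and bounded away from zero.

**Lemma 2.3.** *Fix a strict family. For every small $\eta>0$ and all sufficiently small perturbations as in Theorem* 2.1(ii), *the following holds. If $\mathcal I$ is in the family and $|\mathcal J\triangle\mathcal I|<\eta$, then*
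$$|\tilde\Phi(\mathcal J)\triangle\Phi(\mathcal I)|<\eta,\qquad\|\tilde u_{\mathcal J}-u_{\mathcal I}\|\le c\sqrt\eta,$$
*with $c$ independent of $\eta$.*

The proof is in Appendix A.

## 3. Failure of the maximum principle

We assume (K1)–(K3) in this section and the next. The first lemma produces potentials that lie between $0$ and $1$ where their source is located, but have arbitrarily negative averages elsewhere. It is the only step in the proof of Theorem 2.1 that uses $q>2$.

**Lemma 3.1.** *Let $m$ be a weight, $U'$ a sub-box of $U$, and $\varphi_i=C_m\sigma_i$ with $\sigma_0,\sigma_1\in L^\infty$. Suppose that $\varphi_0$ has no zero on $\overline{U'}$, and that $\varphi_1/\varphi_0$ takes different values at two points of $U'$ which differ only in $x_1$. Then for every $M>0$ there is $\rho\in L^\infty$, with $E=\{\rho\ne0\}\subset U'$, such that $P=C_m\rho$ satisfies*

$$0<\inf_EP\le\sup_EP\le1,\qquad\min_{i=0,1}(P,\sigma_i)\le-M.$$

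*Proof.* Let $V$ be the range of $C_m^{1/2}$ with its natural Hilbert norm, so that $(v,C_m\rho)_V=(v,\rho)$. It embeds compactly in $L^2$. By (K2), (2.2), and density,
$$\|\partial_1v\|_{L^q(U)}\le c\|v\|_V\qquad(v\in V).$$
We shall use that a weak derivative $\partial_1v$ vanishes almost everywhere on each level set of $v$.

Choose $a\in\mathbb R$ with $\hat\varphi=a\varphi_0\ge1$ on $U'$, and put $\theta=\varphi_1/\hat\varphi$. This function is bounded, and $\partial_1\theta$ is a nonzero element of $L^q(U')$. Cover the range of $\theta$ by $O(1/\varepsilon)$ intervals of length $2\varepsilon$. For the center $t=t(\varepsilon)$ of one of them, the set

$$\Sigma=\{x\in U':|\theta(x)-t|\le\varepsilon,\ \partial_1\theta(x)\ne0\}$$

satisfies $\int_\Sigma|\partial_1\theta|^2\ge c\varepsilon$. The image under $\theta$ of the measure on $\{\partial_1\theta\ne0\}$ has no atoms. Hence $|\Sigma|\to0$ as $\varepsilon\to0$.

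Let $\varphi=\varphi_1-t\hat\varphi$. Since $\partial_1\varphi=\hat\varphi\,\partial_1\theta+(\theta-t)\partial_1\hat\varphi$, we have $\int_\Sigma|\partial_1\varphi|^2\ge c\varepsilon$ for small $\varepsilon$. Let $\Pi v$ be the element of least norm in $V$ that agrees with $v$ on $\Sigma$. The map $\Pi$ is an orthogonal projection, and $\partial_1\Pi\varphi=\partial_1\varphi$ almost everywhere on $\Sigma$. Hölder's inequality gives

$$c\varepsilon\le\int_\Sigma|\partial_1\Pi\varphi|^2\le c'|\Sigma|^{1-2/q}\|\Pi\varphi\|_V^2.$$

Consequently

$$(\varepsilon^{-1}\Pi\varphi,\ \sigma_1-ta\sigma_0)=\varepsilon^{-1}\|\Pi\varphi\|_V^2\longrightarrow\infty.\tag{3.1}$$

Put $v_0=\pm\varepsilon^{-1}\varphi+3\hat\varphi$ and $L=4\sup_{U'}\hat\varphi+1$. Then $2\le v_0\le L-1$ on $\Sigma$. Both $t$ and $\|\Pi\hat\varphi\|_V$ remain bounded. By (3.1), we can therefore fix $\varepsilon$, the sign, and $i$ so that $(\Pi v_0,\sigma_i)<-LM$.

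It remains to replace $\Pi v_0$ by the potential of a bounded source. Let $W(\tau)=1-((1-\tau^2)^+)^2$, and let $v_\Lambda$ minimize

$$\tfrac12\|v\|_V^2+\Lambda\int_\Sigma W(v-v_0)$$

over $V$. A minimizer exists by the compact embedding. Comparison with $\Pi v_0$ shows that $\|v_\Lambda\|_V\le\|\Pi v_0\|_V$ and that the integral tends to zero as $\Lambda\to\infty$. Every weak limit point thus agrees with $v_0$ on $\Sigma$, and by minimality of the norm it equals $\Pi v_0$. Hence $(v_\Lambda,\sigma_i)<-LM$ for large $\Lambda$.

The Euler equation reads $v_\Lambda=C_m\rho_\Lambda$ with $\rho_\Lambda=-\Lambda\chi_\Sigma W'(v_\Lambda-v_0)\in L^\infty$. Where $\rho_\Lambda\ne0$ we have $|v_\Lambda-v_0|<1$, and so $1\le v_\Lambda\le L$. Take $\rho=\rho_\Lambda/L$. ∎

For a weight $m$ supported in $\overline U$ and $\xi\in\overline Y$, define $K_m(\cdot,\xi)$ on $\overline U$ by

$$K_m(\cdot,\xi)+C\big(mK_m(\cdot,\xi)\big)=K(\cdot,\xi).$$

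This Fredholm equation has a unique continuous solution, which depends continuously on $\xi$. The function $K_m$ is the kernel of $C_m$ between $U$ and $Y$.

**Lemma 3.2.** *There are a weight $m_0$ supported in $\overline U$, boxes $U_2\subset U_1\subset U$ and $Y_1\subset Y$, and bounded probability densities $\sigma_0,\sigma_1$ on $Y_1$ such that, with $G=C_{m_0}$:*

(a) *$-\kappa_1\le K_{m_0}\le-\kappa<0$ on $\overline U_1\times\overline Y_1$ for some constants $\kappa,\kappa_1$;*

(b) *$G\chi_{U_1}$ is positive on $\overline U_2$ and negative on $\overline Y_1$;*

(c) *Lemma* 3.1 *applies to $m_0,U_2,\sigma_0,\sigma_1$.*

*Proof.* By (K3), any sub-boxes $U'\subset U$ and $Y'\subset Y$ contain points $x,x'$, differing only in $x_1$, and points $\xi,\xi'$ with
$$K(x,\xi)K(x',\xi')\ne K(x,\xi')K(x',\xi).$$
Probability densities $\sigma_0,\sigma_1$ concentrated near $\xi,\xi'$ then satisfy

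$$C\sigma_0(x)\,C\sigma_1(x')-C\sigma_0(x')\,C\sigma_1(x)\ne0.\tag{3.2}$$

Apply Lemma 3.1 with $m=0$ to one such pair. This gives $P=C\rho$ with $P>0$ on $E=\{\rho\ne0\}$, and $(P,\sigma)<0$ for one of the two densities $\sigma$. For $m=\Lambda\chi_E$,

$$(P,\sigma)=(\rho,C_m\sigma)+(P,mC_m\sigma).$$

By (2.2), $\Lambda\int_E(C_m\sigma)^2\le(\sigma,C\sigma)$, so the first term tends to zero as $\Lambda\to\infty$. For large $\Lambda$, therefore, $C_m\sigma$ is negative somewhere in $E$. Thus $K_m<0$ on the closure of some product of boxes $U_1\times Y_1$.

The function $C_m\chi_{U_1}$ is negative on $\overline Y_1$. In particular it is nonzero, so $(C_m\chi_{U_1},\chi_{U_1})>0$. Hence it is positive on the closure of a box $U_2\subset U_1$. This proves (a) and (b) for $m_0=tm$ whenever $t$ is close to $1$.

Now choose $x,x',\sigma_0,\sigma_1$ anew, satisfying (3.2) for $U_2$ and $Y_1$. If $C$ is replaced by $C_{tm}$, the determinant in (3.2) is real analytic in $t\in[0,\infty)$ and nonzero at $t=0$. It is therefore nonzero for some $t$ close to $1$. Together with (a), this gives (c). ∎

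## 4. Construction of the cycles

We first allow several constraints to occupy the same place. A *layer* is a pair $(m_l,g_l)$ consisting of a weight and a bounded threshold. A *state* $\omega$ is a subset of a given finite family of layers. Its *potential* with respect to $G$ is the unique solution of

$$p_\omega=G\sum_{l\in\omega}m_l(g_l-p_\omega).\tag{4.1}$$

We write $\omega\to\omega'$ if there is $\gamma>0$ such that, on $\{m_l>0\}$,
$$g_l-p_\omega\ge\gamma\quad(l\in\omega'),\qquad g_l-p_\omega\le-\gamma\quad(l\notin\omega').$$
The next lemma, proved in Appendix A, will allow us to separate the layers.

**Lemma 4.1.** *If weights $m^\nu$ and functions $f^\nu$ converge weak-star in $L^\infty$ to $m$ and $f$, then $C_{m^\nu}f^\nu\to C_mf$ uniformly.*

*Proof of Theorem 2.1.* Take the objects of Lemma 3.2, and fix $c_1$ with $\|Gv\|_\infty\le c_1\|v\|_{L^{r'}}$. Let $M$ be a large constant, depending only on these objects.

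**Step 1. A cycle of three states.** Lemma 3.1 gives $P=G\rho$, with $E=\{\rho\ne0\}\subset U_2$ and $0<\inf_EP\le\sup_EP\le1$, for which $\int_{Y_1}P^-$ is as large as we wish. Make it larger than the finite number
$$\int_0^\infty\min\{|Y_1|,(M/\ell)^r\}\,d\ell.$$
Then for some $\ell>0$ the open set $F=\{\xi\in Y_1:P(\xi)<-\ell\}$ satisfies

$$\ell\,|F|^{1/r}\ge M.\tag{4.2}$$

Put $\sigma=-3\chi_F/(\kappa|F|)$. Then $3\le G\sigma\le3\kappa_1/\kappa$ on $E$, and for large $M$,

$$\|G\sigma\|_\infty\le\frac{3c_1}{\kappa}|F|^{-1/r}\le\frac\ell4.$$

Since $(G\sigma,\sigma)>0$, there is $\xi_0\in F$ with $G\sigma(\xi_0)<0$. For small $\epsilon\in(0,1)$, the function $Q=G(\sigma-\epsilon\chi_E)$ therefore satisfies

$$2\le Q\le4\kappa_1/\kappa\ \text{ on }E,\qquad|Q|\le\ell/2\ \text{ on }X,\qquad Q(\xi_0)<0.$$

With $\Lambda=\max(2,4\|\rho\|_\infty)$, define three layers by

$$
\begin{aligned}
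g_1&=P/2,&m_1&=2\chi_E\,\big(\Lambda(g_2-P)-\rho\big)/P,\\
g_2&=Q-\epsilon/\Lambda,&m_2&=\Lambda\chi_E,\\
g_3&=-3\ell/4,&m_3&=\sigma/(g_3-Q).
\end{aligned}
$$

The weights are bounded. The first two are positive on $E$, because $g_2-P\ge\frac12$ there, and the third is positive on $F$. Moreover,

$$m_1(g_1-P)+m_2(g_2-P)=\rho,\qquad m_2(g_2-Q)+m_3(g_3-Q)=\sigma-\epsilon\chi_E.$$

So the states $\emptyset$, $\{1,2\}$, $\{2,3\}$ have the potentials $0$, $P$, $Q$. With uniform margins,

$$0<g_1<P<g_2<Q\ \text{ on }E,\qquad P<g_3<\min(0,Q)\ \text{ on }F.\tag{4.3}$$

Hence $\emptyset\to\{1,2\}\to\{2,3\}\to\emptyset$.

**Step 2. Two sign properties.** Let $k=K_{m_0+m_1+m_2}(\cdot,\xi_0)$. We claim that, for large $M$, $k$ takes both signs on subsets of $E$ of positive measure. By (4.1),

$$-\ell>P(\xi_0)=\int_Ek\,(m_1g_1+m_2g_2).\tag{4.4}$$

Thus negative values occur. Suppose that $k\le0$ almost everywhere on $E$, and put $b=-(m_1+m_2)k\ge0$. The resolvent identity gives $Gb=k-K_{m_0}(\cdot,\xi_0)\le\kappa_1$ on $E$. By Lemma 3.2(a) and the Cauchy–Schwarz inequality,

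$$\kappa^2\|b\|_{L^1}^2\le(b,G\sigma_0)^2\le(b,Gb)(\sigma_0,G\sigma_0)\le\kappa_1\|b\|_{L^1}(\sigma_0,G\sigma_0).$$

Now (4.4) yields $\ell\le4\kappa_1^2(\sigma_0,G\sigma_0)/\kappa^3$. For large $M$ this contradicts (4.2), which proves the claim.

Next let $\zeta=G_{m_3}\chi_{U_1}$, so that $\zeta=G\chi_{U_1}-G(m_3\zeta)$. By (4.2), $\|m_3\|_{L^{r'}}\le12/(\kappa M)$. For large $M$, Lemma 3.2(b) therefore gives

$$\zeta>0\ \text{ on }\overline U_2,\qquad\zeta<0\ \text{ on }\overline Y_1.\tag{4.5}$$

The weight $\mu=\chi_{U_1}+(m_1+m_2)\zeta$ satisfies $G_{m_1+m_2+m_3}\mu=\zeta$.

Fix $M$ and everything constructed so far. None of it depends on $T$. Set

$$\beta_0=\tfrac12\big(1+\|m_0+m_1+m_2+m_3\|_\infty\big)^{-1}.$$

**Step 3. Encoding $T$.** Write $G'=G_{m_1+m_2}$ and $G''=G_{m_2+m_3}$. Since $k$ takes both signs, there are weights $\tau_1,\dots,\tau_n$, vanishing off $E$, with
$$G'\tau_i(\xi_0)=T(i-1)-T(i).$$
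Choose a neighborhood $F'\subset F$ of $\xi_0$ on which $Q\le Q(\xi_0)/2$ and

$$\Big|\sum_{i>s}G'\tau_i-T(s)+T(n)\Big|\le\tfrac14\qquad(0\le s\le n).\tag{4.6}$$

Let $\phi=G''\chi_{F'}$. Since $G\chi_{F'}\ne0$, we have $(\phi,\chi_{F'})>0$. Thus $\phi$ has a positive lower bound on some nonempty open set $F''\subset F'$. By Lemma 3.2(a), $\phi_0=-G\chi_{F''}$ has a positive lower bound on $E$.

For small $\delta>0$, add the following layers, where $1\le i\le n$.

| Layer | Weight | Threshold |
|---|---|---|
| $\mathsf a_i$ | $\delta\tau_i/P$ | $\delta(i-\frac12)\phi_0$ |
| $\mathsf b_i$ | $\delta\chi_{F'}/(Q-P)$ | $P-\delta(i-\frac12-T(n))$ |
| $\mathsf c_i$ | $-\delta\chi_{F''}/Q$ | $Q-\delta(i-\frac12)\phi$ |
| $\mathsf d$ | $\delta\mu$ | $-\delta^{-2}$ |

Consider the states

$$
\begin{aligned}
\omega_s&=\{\mathsf c_i:i\le s\},\\
\omega_s'&=\{1,2\}\cup\{\mathsf a_i:i>s\},\\
\omega_s''&=\{2,3\}\cup\{\mathsf b_i:i\le s\}\cup\{\mathsf c_1,\dots,\mathsf c_n\}.
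\end{aligned}
$$

Adding layers to a state with potential $p$ changes the potential by $G_m\sum m_l(g_l-p)$. Here the sum runs over the added layers, and $m$ is the total weight of the enlarged state. Hence, uniformly on $X$,

$$
\begin{aligned}
p_{\omega_s}&=\delta s\phi_0+O(\delta^2),\\
p_{\omega_s'}&=P-\delta\sum_{i>s}G'\tau_i+O(\delta^2),\\
p_{\omega_s''}&=Q-\delta s\phi+O(\delta^2).
\end{aligned}
$$

For small $\delta$, these expansions decide three groups of comparisons, with margins of order $\delta$:

- After $\omega_s$, layer $\mathsf a_i$ is selected exactly when $i>s$.
- After $\omega_s'$, layer $\mathsf b_i$ is selected exactly when $i\le T(s)$, by (4.6).
- After $\omega_s''$, layer $\mathsf c_i$ is selected exactly when $i\le s$.

None of these states selects $\mathsf d$. All remaining comparisons follow from (4.3) and from $P<Q<0$ on $F'$. Therefore

$$\omega_s\to\omega_s'\to\omega_{T(s)}''\to\omega_{T(s)}.\tag{4.7}$$

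The state $\bar\omega$ containing all layers has potential $-\delta^{-1}\zeta+O(1)$. By (4.5), it selects the layers on $E$ and rejects those on $F$. It also rejects $\mathsf d$. Thus

$$\bar\omega\to\omega_0'.\tag{4.8}$$

Fix $\delta$ so small that (4.7) and (4.8) hold and the added weights sum to at most $1$.

**Step 4. Return to the operator $C$.** Add to every state a layer with weight $m_0$ and constant threshold $\Theta$. Then raise all thresholds, including this one, by the function $\Theta\,C(m_0)$. Substitution into (4.1) shows that the potentials with respect to $C$ are $p_\omega+\Theta\,C(m_0)$. For large $\Theta$ the new layer is always selected, and (4.7), (4.8) persist. From now on $g_l$ denotes the raised thresholds.

Let $\beta\le\beta_0$ and $\bar m=\sum_lm_l$, so that $\beta\bar m\le\frac12$. Partition $X$ into finitely many pieces of diameter at most $1/\nu$, each lying inside or outside every set $\{m_l>0\}$. In each piece $Z$, assign disjoint subsets of measure $\beta\int_Zm_l$ to the layers $l$. We obtain disjoint sets $X_l\subset\{m_l>0\}$ such that $\beta^{-1}\chi_{X_l}\to m_l$ weak-star as $\nu\to\infty$.

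Put $\mathcal I(\omega)=\bigcup_{l\in\omega}X_l$ and $N=X\setminus\mathcal I(\bar\omega)$. Define

$$g=g_l\ \text{ on }X_l,\qquad g=-\Theta'h\ \text{ on }N,$$

where $h\ge\frac12$ is bounded. For (i) and (ii) we may take $h=1$.

For $\mathcal I=\mathcal I(\omega)$, the function $Cu_{\mathcal I}=C_{\chi_{\mathcal I}/\beta}(\chi_{\mathcal I}g/\beta)$ does not depend on $g|_N$. By Lemma 4.1 it converges uniformly to the potential of $\omega$. Choose first $\nu$ and then $\Theta'$ large. The sets belonging to the states in (4.7), (4.8) then form a strict family, on which $\Phi$ follows the arrows.

The sets $\mathcal I_s=\mathcal I(\omega_s)$ are distinct and satisfy $\Phi^3(\mathcal I_s)=\mathcal I_{T(s)}$. On $X_1$, the function $u_{\mathcal I_s}$ vanishes, while $u_{\Phi(\mathcal I_s)}$ is negative. Hence the run does not converge, which proves (i). Lemma 2.3 gives (ii).

**Step 5. The standard initializations.** Assume the positivity in (iii). Then $m_0\ne0$ by Lemma 3.2(a). The functions $C(m_0)$ and $C1$ are positive on $\overline U\cup\overline Y$, which contains all layers. For large $\Theta$, all raised thresholds thus have a positive lower bound on their layers. Since $w_\emptyset=g$, we get $\Phi(\emptyset)=\bar{\mathcal I}:=\mathcal I(\bar\omega)$.

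To treat $X$, set

$$e=\chi_N\frac{1+\bar m\,C1}{1-\beta\bar m},\qquad v=C_{\chi_{\bar{\mathcal I}}/\beta}\,e,\qquad h=e+\beta^{-1}\chi_Nv.$$

By Lemma 4.1, $v\to C_{\bar m}(1+\bar m\,C1)=C1$ uniformly. For large $\nu$, therefore, $h\ge\frac12$ on $N$, and $v$ has a positive lower bound on $\bar{\mathcal I}$. The definition of $v$ gives

$$(I+\beta^{-1}C)\big(e-\beta^{-1}\chi_{\bar{\mathcal I}}v\big)=h.$$

So $w_X$ is the sum of $\Theta'(\beta^{-1}\chi_{\bar{\mathcal I}}v-e)$ and a bounded function independent of $\Theta'$. For large $\Theta'$ we obtain $\Phi(X)=\bar{\mathcal I}$.

The family remains strict when $\emptyset$ and $X$ are added. Now (4.7), (4.8), and Lemma 2.3 prove (iii). ∎

*Remark 4.2.* Let $\pi_h$ be the $L^2$-projection onto piecewise constant functions on a mesh of size $h$. Since $C$ is compact, $\pi_hC\pi_h\to C$ in norm. Parts (ii) and (iii) therefore apply to the Galerkin discretization with data $\pi_hg$ on all sufficiently fine meshes.

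## 5. The threshold and optimal control problems

For positive kernels, (K3) is nearly automatic.

**Lemma 5.1.** *Let $D$ be a connected open subset of an interior chart. Suppose that $K$ is positive and $C^2$ off the diagonal of $D\times D$, and that $C^{1/2}:L^2\to W^{1,q}_{\rm loc}(D)$ is continuous for some $q>2$. Then either $K$ has rank one on $D\times D$, or* (K2), (K3) *hold for suitable boxes in $D$, after relabeling the coordinates. In dimension at least two, the conclusion about* (K3) *does not need the assumption on $C^{1/2}$.*

The proof is in Appendix A.

**Theorem 5.2.** *Let $X=\overline\Omega$, and assume* (K1) *and the hypotheses of Lemma* 5.1 *with $D=\Omega$. The method is globally convergent for all $\beta>0$ if and only if $C$ has rank one. Otherwise all conclusions of Theorem* 2.1 *hold.*

*Proof.* If $C=a\otimes a$ with $a>0$, then $C_m=C/(1+\int ma^2)$, and Proposition 2.2 applies. Otherwise use Lemma 5.1 and Theorem 2.1. ∎

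**Theorem 5.3.** *Let $B=-\Delta$ with Dirichlet conditions on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, and let $C=B^{-\alpha}$. For $0<\alpha\le1$ the method is globally convergent for all $\beta>0$. For $\alpha>1$ all conclusions of Theorem* 2.1 *hold.*

*Proof.* The kernel is $\Gamma(\alpha)^{-1}\int_0^\infty\tau^{\alpha-1}H_\tau\,d\tau$, where $H_\tau$ is the Dirichlet heat kernel. The latter is positive in $\Omega$, continuous up to the boundary, bounded by the Gaussian kernel, and exponentially small as $\tau\to\infty$; see [D]. In particular $\|H_\tau(x,\cdot)\|_{L^r}\le c\tau^{-d/(2r')}$, and (K1) holds for $r$ close to $1$. Interior parabolic regularity makes $K$ smooth off the diagonal of $\Omega\times\Omega$.

Let $\alpha>1$. Interpolation between $\operatorname{dom}B^{1/2}=H_0^1$ and $\operatorname{dom}B\subset H^2_{\rm loc}$ shows that $C^{1/2}$ maps into $H^{\min(\alpha,2)}_{\rm loc}$. This space embeds in $W^{1,q}_{\rm loc}$ for some $q>2$, so Theorem 5.2 applies.

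Let $\alpha\le1$. The semigroup $e^{-tB^\alpha}$ preserves positivity by subordination. By the Trotter formula, so does $e^{-t(B^\alpha+m)}$, and hence so does $C_m=(B^\alpha+m)^{-1}$. Proposition 2.2 applies. ∎

For $\alpha=1$ and $d\ge2$, conditions (K1) and (K3) hold, and (K2) holds with $q=2$. Thus the requirement $q>2$ in Theorem 2.1 is sharp.

We turn to control problems with cost $\frac12\|Sy-z\|^2+\frac\beta2\|y\|^2$, in which $y\le\psi$ is the control. Here $C=S^*S$ and $g=A\psi-S^*z$. The operators $C^{1/2}$ and $S^*$ have the same range, with the same range norm.

In each example below $S$ is injective, so $S^*$ has dense range. Theorem 2.1(ii), (iii) then give the following conclusion. *For every $\beta\le\beta_0$, every $\psi\in L^2$, and every $T$, there is a nonempty $L^2$-open set of targets $z$ for which the method, started from the unconstrained minimizer, follows $T$ and does not converge.* Being open, this set contains smooth targets.

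*Example 1 (distributed control).* Problem (4.4) of [HIK] has $S=B^{-1}$. This is the case $\alpha=2$ of Theorem 5.3, in every dimension.

*Example 2 (Neumann boundary control).* In problem (4.6) of [HIK], let $\Omega\subset\mathbb R^d$, $d\ge2$, have smooth boundary $X$. The operator $S$ maps Neumann data to the solution of $-\Delta v+v=0$. Elliptic regularity gives
$$S^*:L^2(\Omega)\to H^{3/2}(X)\subset W^{1,q}(X)$$
for some $q>2$. As the product of a Poisson operator with its adjoint, $C$ is pseudodifferential of order $-3$ [G]. Its kernel is therefore weakly singular and smooth off the diagonal. It is positive by the maximum principle for the state equation. Since $S$ is injective, $K$ does not have rank one on any chart. Lemma 5.1 applies.

*Example 3 (parabolic control).* Let $S$ solve $v_t-\Delta v=y$ on $\Omega\times(0,1)$, with zero initial and Dirichlet data and $\Omega$ Lipschitz. Then

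$$K\big((x,t),(\xi,t')\big)=\tfrac12\int_{|t-t'|}^{2-t-t'}H_\tau(x,\xi)\,d\tau.$$

Condition (K1) and positivity follow as in Theorem 5.3. Adjoint states lie in $L^\infty(0,1;H_0^1)\cap L^2(0,1;H^2_{\rm loc})$, which gives (K2) by interpolation.

Fix $0<t<t'<1$, so that $K$ is smooth. If $\nabla_\xi\partial_{x_1}\log K$ vanished on $\Omega\times\Omega$, then $K((x,t),(\cdot,t'))$ and $K((x',t),(\cdot,t'))$ would be proportional for some $x\ne x'$. Testing with the Dirichlet eigenfunctions would give $e_j(x)=c\,e_j(x')$ for all $j$. The same identity would then hold for every test function, which is impossible. Hence (K3) holds.

## Appendix A

*Proof of Lemma 2.3.* Let $\gamma\le|w_{\mathcal I}|\le\Gamma$ on the family. The inverses of $I+\beta^{-1}\tilde C\chi_{\mathcal J}$ have norm at most $1+\|\tilde C\|/\beta$. Hence $\|\tilde w_{\mathcal J}-w_{\mathcal J}\|$ tends to zero with the perturbation, uniformly in $\mathcal J$.

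For every measurable $Z$,
$$\|C\chi_Z\|=\|\chi_ZC\|\le c|Z|^{1/2-1/q_0}.$$
Thus (2.3) gives $\|w_{\mathcal J}-w_{\mathcal I}\|\le c\,\Gamma\eta^{1-1/q_0}=o(\sqrt\eta)$. For small $\eta$ and small perturbations we obtain $\|\tilde w_{\mathcal J}-w_{\mathcal I}\|<\gamma\sqrt\eta$.

On $\tilde\Phi(\mathcal J)\triangle\Phi(\mathcal I)$ these two functions differ by at least $\gamma$. This proves the first assertion. The second follows from

$$\beta(\tilde u_{\mathcal J}-u_{\mathcal I})=\chi_{\mathcal J}(\tilde w_{\mathcal J}-w_{\mathcal I})+(\chi_{\mathcal J}-\chi_{\mathcal I})w_{\mathcal I}.\qquad∎$$

*Proof of Lemma 4.1.* The functions $p^\nu=C_{m^\nu}f^\nu$ satisfy $p^\nu=C(f^\nu-m^\nu p^\nu)$. Suppose they are unbounded in $L^\infty$. By compactness of $C$, a subsequence of $p^\nu/\|p^\nu\|_\infty$ then converges uniformly to a nonzero solution of $p+Cmp=0$, which is impossible. So the sequence is bounded, and hence uniformly precompact. Every limit point solves $p=C(f-mp)$ and equals $C_mf$. ∎

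*Proof of Lemma 5.1.* If $\nabla_x\nabla_\xi\log K\ne0$ at some point off the diagonal, take small boxes around that point. Suppose instead that it vanishes identically.

In dimension at least two, $D$ remains connected when finitely many points are removed. Thus $\nabla_x\log K(x,\xi)$ does not depend on $\xi$, and each quotient $K(\cdot,\xi)/K(\cdot,\xi')$ is constant. Hence $K$ has rank one.

In dimension one, $K$ is a product on $\{x<\xi\}$. By symmetry,
$$K(x,\xi)=b(x)\,b(\xi)\,t(\min(x,\xi))$$
with positive $C^2$ functions $b$ and $t$. Approximate $\rho=\delta_{x+h}/b(x+h)-\delta_x/b(x)$ by bounded densities. The gradient bound passes to the limit by lower semicontinuity. We have $(\rho,C\rho)=t(x+h)-t(x)=O(h)$, and $C\rho=b\,(t-t(x))$ on $(x,x+h)$. It follows that

$$\big(|b(x)t'(x)|+o(1)\big)^2h^{2/q}=O(h)\qquad(h\downarrow0).$$

Since $q>2$, we get $t'(x)=0$. So $t$ is constant and $K$ has rank one. ∎

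## References

[BG] I. Ben Gharbia and J. Ch. Gilbert, *Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix*, Math. Program., 134 (2012), pp. 349–364.

[BIK] M. Bergounioux, K. Ito, and K. Kunisch, *Primal-dual strategy for constrained optimal control problems*, SIAM J. Control Optim., 37 (1999), pp. 1176–1194.

[CHR] F. E. Curtis, Z. Han, and D. P. Robinson, *A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization*, Comput. Optim. Appl., 60 (2015), pp. 311–341.

[D] E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, 1989.

[G] G. Grubb, *Distributions and Operators*, Springer, 2009.

[HIK] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

[HV] M. Hinze and M. Vierling, *Variational discretization and semi-smooth Newton methods; implementation, convergence and globalization in pde constrained optimization with control constraints*, arXiv:0912.0488.

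[KR] K. Kunisch and A. Rösch, *Primal-dual active set strategy for a general class of constrained optimal control problems*, SIAM J. Optim., 13 (2002), pp. 321–334.

[L] N. S. Landkof, *Foundations of Modern Potential Theory*, Springer, 1972.

[MP] W. S. McCulloch and W. Pitts, *A logical calculus of the ideas immanent in nervous activity*, Bull. Math. Biophys., 5 (1943), pp. 115–133.

[PH] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622.

[W] D. Wachsmuth, *A globalized inexact semismooth Newton method for strongly convex optimal control problems*, arXiv:2503.21612.
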